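\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\col}{\mathrm{col}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}

\title{Root-$n$ Inference for Generalized Linear Models with Hidden Variables:\\
Fixed Dimensions and Bounded, Dependent Covariate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adjusting a nonlinear regression for hidden variables usually requires the number of covariates or responses to diverge. In the factor model $X=AZ+W$, Lee and Ning (2025) let both diverge and obtain confidence intervals for a surrogate that differs from the regression coefficient by $O(1/p)$. We show that the coefficient itself can be estimated at rate $n^{-1/2}$ with all dimensions fixed. A single binary response and $K+1$ covariates suffice for $K$ hidden variables. The laws of $Z$ and $W$ are unknown, and the coordinates of $W$ may be dependent. We assume a known increasing analytic link, that $Z$ and $W$ are independent, bounded and nondegenerate, that their laws give polynomial mass to small balls, and that exponential tilting in a direction orthogonal to the loadings concentrates $W$. If the noise covariance is isotropic, or the convex hull of the noise support is strongly convex, a minimum distance estimator attains the parametric rate uniformly, and confidence sets with finite-sample coverage have diameter $O(n^{-1/2})$. No sparsity or orthogonality of the coefficients is needed. With neither of these two restrictions, the coefficient is determined up to finitely many values, and the usual orthogonality condition restores uniqueness and a pointwise root-$n$ rate. The results follow from a Lipschitz stability inequality, proved by a recursion over exponential tilts.
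\end{abstract}

\section{Introduction}
Regressions on observational data are often distorted by unrecorded variables that influence both the covariates and the responses. Batch effects in genomics are a standard example (Leek and Storey, 2007). For binary and count responses, most available corrections reconstruct the hidden variables from a large number of measurements. Many studies do not have that many. The data analyses in Lee and Ning (2025), for instance, use at most nine covariates and five responses.

We study responses $Y\in\RR^M$, covariates $X\in\RR^p$ and hidden variables $Z\in\RR^K$ that satisfy
\begin{gather}
\EE(Y_m\mid X,Z)=\mu_m(\alpha_m+\Theta_mX+B_mZ),\qquad 1\le m\le M,\label{glm}\\
X=AZ+W,\qquad W\text{ independent of }Z.\label{factor}
\end{gather}
Here $\Theta_m$ and $B_m$ are the rows of $\Theta\in\RR^{M\times p}$ and $B\in\RR^{M\times K}$. The inverse links $\mu_m$ are known and real analytic on $\RR$, with positive derivative. This covers logistic, probit and Poisson regression. We observe $n$ i.i.d.\ copies of $(Y,X)$. The laws of $Z$ and $W$ are unknown, and the target is $\Theta$.

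Lee and Ning (2025) analyze the canonical GLM version of this model. They assume bounded covariates, $\Cov(W)=I_p$, conditionally independent responses and $P_B\Theta=0$, where $P_B$ projects onto the columns of $B$. Their reweighted score leads to a surrogate parameter whose distance from $\Theta$ is $O(1/p)$ per response. Their confidence intervals cover this surrogate when $p\to\infty$ and $M\gg p^2$. They point out that the bias may make inference on $\Theta$ infeasible, and they leave a general noise covariance open. This raises the question of whether the bias is forced by the model.

We show that it is not, under two further regularity conditions on the bounded design. The first says that small balls around support points have polynomial probability. The second says that tilting in a direction orthogonal to $A$ concentrates $W$. Given the first, the second holds for every $A$ if the support of $W$ is an ellipsoid. It also holds if the support is a box and no coordinate axis lies in the column space of $A$. We keep $p>K\ge1$ and $M\ge1$ fixed and take $K$ as known.

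Our main result, Theorem \ref{thm_stab}, bounds the distance between two coefficient matrices by a constant times a kernel distance between the observable quantities, once the column space of $A$ is determined. Theorem \ref{thm_rootn} turns this into root-$n$ estimation and confidence sets when $\Cov(W)$ is a multiple of the identity, or when tilting in every direction concentrates $W$. It requires no orthogonality condition, allows $M=1$, and leaves the dependence among responses arbitrary. It also covers the covariate-specific response averaged over the hidden variables. Theorem \ref{thm_general} treats a general noise covariance.

\subsection{Related Literature}
Surrogate variable methods for linear models are studied by Bing, Ning and Xu (2022), among others. For GLMs, Du, Wasserman and Roeder (2025) and Ouyang et al.\ (2024, 2026) obtain inference as the number of responses diverges. Guo, \'Cevid and B\"uhlmann (2022), Ouyang, Tan and Xu (2023) and Wang and Shah (2025) instead use many covariates and sparse coefficients. For finitely many binary responses without covariates, Cui and Xu (2026) prove that an unrestricted latent distribution destroys exact identifiability almost everywhere.

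With fixed dimensions, (\ref{glm})--(\ref{factor}) is a case of the multiple causes problem of Wang and Blei (2019). D'Amour (2019) shows that it is not identified in general. Kong, Yang and Wang (2022) obtain identification for a binary outcome under a parametric model for the causes. Miao et al.\ (2023) use auxiliary variables or null treatments. Tang, Kong and Wang (2023) use sparsity, together with directions orthogonal to the loadings as instruments. In linear models with mutually independent non-Gaussian sources, effects are identified up to finitely many values (Hoyer et al., 2008). We do not know of an earlier root-$n$ result for a nonlinear link in fixed dimensions with both laws nonparametric and dependent noise coordinates.

Several of our tools have classical sources. Identification through ratios of transforms goes back to Kotlarski (1967); see also Schennach and Hu (2013) and Gassiat, Le Corff and Leh\'ericy (2022). Butucea and Taupin (2008) show that a smooth regression function can offset the cost of deconvolution when the error law is known. Lemma \ref{lem_div} is an elementary division estimate in the tradition of Ehrenpreis (1960). Passing from a modulus of continuity to a minimum distance estimator follows Donoho and Liu (1988). Finally, our identification argument uses the boundary of the support. Arguments of that type usually lead to rates slower than $n^{-1/2}$ (Chamberlain, 1986; Khan and Tamer, 2010). The new ingredient is a recursion over scales that avoids this loss.

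\subsection{Notation}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\br z=2+|z|$, and $\col(A)$ for a column space. For a bounded random vector $V$ and complex $z$, let $L_V(z)=\EE e^{z^TV}$ and $\Lambda_V=\log L_V$. For real $t$, let $h_V(t)$ be the maximum of $t^Tv$ over the support of $V$. The tilted expectation is
\[
\EE_t(\phi)=\EE(e^{t^TX}\phi)/L_X(t),\qquad t\in\RR^p,
\]
and $\PP_t$ and $\Cov_t$ are defined accordingly. Primes always refer to a second model. The constants $c,C>0$ depend only on $p,K,M$, the links and the bound $R$ introduced below, and may change between occurrences.

\section{Informal Analysis of Parameter Identifiability}
\subsection{Model Setup and Background}
We normalize $A^TA=I_K$ and $\EE Z=0$. Consider one response, drop its index, and put $\Gamma=\Theta A+B$. The linear predictor is
\[
\eta=\alpha+\Gamma Z+\Theta W .
\]
Many covariates make $Z$ nearly a function of $X$, which permits a Taylor expansion of the link. For fixed $p$ there is no such small quantity, and $\EE(Y\mid X)$ depends on both unknown laws in full.

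\subsection{Our approach}
Reweighting by $e^{t^TX}$ preserves (\ref{glm}) and (\ref{factor}), with the same coefficients. Under $\PP_t$, the vectors $W$ and $Z$ remain independent and are tilted by $t$ and $A^Tt$, respectively. If $A^Tu=0$, a strong tilt along $u$ can push $W$ toward one point without changing the law of $Z$.

Suppose that two models have the same $A$ and the same law of $X$. Then
\[
\frac{L_Z(z)}{L_{Z'}(z)}=\frac{L_{W'}(\lambda u+Az)}{L_W(\lambda u+Az)}\qquad\text{for every }\lambda .
\]
Once the tilt has concentrated $W$ and $W'$, the right side has no zeros or poles on a large complex ball, and its logarithm $G$ has bounded gradient. Letting $\lambda\to\infty$, Liouville's theorem shows that $G$ is affine. The normalization then gives $G=0$, so both laws are identified.

This argument alone gives a slow rate, since a strong tilt discards most of the sample. The response supplies an additional equation. The difference between the two pairs of laws affects the response only through $f=\alpha'-\alpha-B'\nabla G$. The equation bounds $f$ at real points by the coefficient error plus the local variation of $f$. A holomorphic function on a large ball varies slowly, so the variation term can be absorbed.

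Doing this at scale $T$ requires a preliminary bound on $f$, which we obtain from a stronger tilt. The noise at scale $T$ is of order $T^Cn^{-1/2}$, but the preliminary bound enters with weight $e^{-\sqrt T}$. The recursion therefore closes, and only scales of constant order affect the final rate.

\section{Parameter Estimation and Inference}
Let $\omega$ denote a model, that is, its coefficients together with the laws of $Z$ and $W$. Define
\[
\Phi_\omega(\xi)=\EE\{e^{i\xi^TX}(1,Y^T)^T\},\qquad
\|\Phi\|^2=\int_{\RR^p}|\Phi(\xi)|^2(1+|\xi|^2)^{-p-1}d\xi,\qquad
d(\omega,\omega')=\|\Phi_\omega-\Phi_{\omega'}\|.
\]
By (\ref{glm}), $\Phi_\omega$ is determined by $\omega$. Let $\hat\Phi$ be the corresponding sample average, and let $\cM_0$ be one of the compact classes in Section \ref{sec_theory}. The estimator and the level $1-\gamma$ confidence set are
\begin{equation}\label{est}
\hat\omega\in\arg\min_{\omega'\in\cM_0}\|\hat\Phi-\Phi_{\omega'}\|,\qquad
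\mathcal C_n=\Big\{\omega'\in\cM_0:\ \|\hat\Phi-\Phi_{\omega'}\|^2\le\frac{v_0}{n\gamma}\Big\},
\end{equation}
where $v_0=(1+R)\int(1+|\xi|^2)^{-p-1}d\xi$ and $R$ is a bound on $\EE|Y|^2$. Projecting $\mathcal C_n$ gives simultaneous confidence sets for all coefficients. The procedure involves no tilt or bandwidth. Tilting is used only in the analysis.

\section{Statistical Guarantees}\label{sec_theory}
Fix $R\ge2$.

\begin{assum}[Bounded Design]\label{a_bound}
We have $|Z|\le R$, $|W|\le R$, $\Cov(Z)\succeq R^{-1}I_K$ and $\Cov(W)\succeq R^{-1}I_p$. For each $m$, $|\alpha_m|$, $|\Theta_m|$ and $|B_m|$ are at most $R$.
\end{assum}

\begin{assum}[Small Balls]\label{a_mass}
For $V\in\{Z,W\}$, every $v$ in the support of $V$ and $0<r\le1$, we have $\PP(|V-v|\le r)\ge r^R/R$.
\end{assum}

\begin{assum}[Concentration]\label{a_cone}
There is a unit vector $u$ with $A^Tu=0$ such that
\begin{equation}\label{cone}
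\tr\Cov_t(W)\le R\,|t|^{-1/R}
\end{equation}
whenever $|t|\ge1$ and $\big|t/|t|-u\big|\le1/R$.
\end{assum}

Under (\ref{factor}), boundedness of $Z$ and $W$ follows from boundedness of $X$. Assumption \ref{a_mass} allows finite supports, densities bounded below on a convex body, and densities that vanish polynomially at its boundary. It requires neither smoothness nor the existence of a density. Appendix \ref{app_cone} verifies Assumption \ref{a_cone} for polytopes and strongly convex bodies.

Let $\cM$ be the class of models satisfying Assumptions \ref{a_bound}--\ref{a_cone}, with $u$ regarded as part of the model. We use three subclasses:
\begin{itemize}
\item $\cM_{\rm iso}$, where $\Cov(W)$ is an unknown multiple of $I_p$;
\item $\cM_{\rm round}$, where (\ref{cone}) holds for all $|t|\ge1$;
\item $\cM_\perp$, where $P_B\Theta=0$.
\end{itemize}
In the last two, $\Cov(W)$ has no special structure.

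Let $\bar\mu_m(x)=\EE\,\mu_m(\alpha_m+\Theta_mx+B_mZ)$. If (\ref{glm}) is structural, this is the mean response when $X$ is set to $x$. We measure error by
\[
\rho(\omega,\omega')=|\alpha-\alpha'|+|\Theta-\Theta'|+\max_m\sup_{|x|\le2R}|\bar\mu_m(x)-\bar\mu'_m(x)| .
\]

The first theorem is deterministic.

\begin{theorem}\label{thm_stab}
For all $\omega,\omega'\in\cM$, the following hold.
\begin{enumerate}
\item[(a)] $\rho(\omega,\omega')\le C\{d(\omega,\omega')+|P_A-P_{A'}|\}$.
\item[(b)] $|P_A-P_{A'}|\le C\,d(\omega,\omega')$ if both models lie in $\cM_{\rm iso}$, or both lie in $\cM_{\rm round}$, or $|u-u'|\le1/(2R)$.
\end{enumerate}
\end{theorem}

In the next two theorems, the data follow any distribution that satisfies (\ref{glm}) and (\ref{factor}) with $\omega\in\cM_0$ and $\EE|Y|^2\le R$.

\begin{theorem}\label{thm_rootn}
Let $\cM_0$ be $\cM_{\rm iso}$ or $\cM_{\rm round}$. For every $n\ge1$ and $\gamma\in(0,1)$,
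\[
\EE\,\rho(\hat\omega,\omega)^2\le \frac Cn,\qquad \PP(\omega\in\mathcal C_n)\ge1-\gamma .
\]
For every sample, the $\rho$-diameter of $\mathcal C_n$ is at most $C/\sqrt{n\gamma}$.
\end{theorem}

There is no approximation term, even for $M=1$ and $p=K+1$. The rate is optimal for logistic regression. Indeed, two models that differ only by $c/\sqrt n$ in one entry of $\Theta$ have $n$-sample Kullback--Leibler divergence $O(c^2)$, even when $Z$ is observed.

\begin{theorem}\label{thm_general}
For $\cM_0=\cM$ and for $\cM_0=\cM_\perp$, we have $\PP(\omega\in\mathcal C_n)\ge1-\gamma$. Moreover:
\begin{enumerate}
\item[(a)] If $\cM_0=\cM$, then $\mathcal C_n$ is a union of at most $C$ sets of $\rho$-diameter at most $C/\sqrt{n\gamma}$. At most $C$ values of $\Theta$ are compatible with any given law of $(Y,X)$.
\item[(b)] If $\cM_0=\cM_\perp$, then $\Theta$ is identified. There is a constant $C_\omega$, depending on the true model, such that $\EE|\hat\Theta-\Theta|^2\le C_\omega/n$. Whenever $\omega\in\mathcal C_n$, every $\omega'\in\mathcal C_n$ satisfies $|\Theta'-\Theta|\le C_\omega/\sqrt{n\gamma}$.
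\end{enumerate}
\end{theorem}

\begin{remark}
Let $K=1$ and $B\ne0$, and let $(Z,W)$ be uniform on $[-1,1]^{p+1}$. If $A$ is the first basis vector $e_1$, then $\Theta X+BZ=(\Theta+Be_1^T)X-BW_1$. Exchanging $Z$ and $W_1$ changes $\Theta$ and preserves both the observed law and the isotropy of the noise. So Assumption \ref{a_cone} cannot be omitted. If instead all entries of $A$ are nonzero, then $\omega\in\cM_{\rm iso}$ for large $R$. Declaring $W_1$ to be the hidden variable gives an equivalent model in $\cM$ with coefficient $\Theta+Be_1^T/A_1$. So the finite ambiguity in Theorem \ref{thm_general}(a) does occur.
\end{remark}

\section{Discussion}
Under Assumptions \ref{a_bound}--\ref{a_cone} and any one of the three restrictions above, independence of $Z$ and $W$ is enough to remove hidden confounding from a GLM at the parametric rate, without growing dimensions.

The results have limits. The constants depend on $p$ and can be very large, so they do not replace a theory for growing $p$. The optimization in (\ref{est}) is nonconvex and ranges over distributions, and we give no efficient algorithm. The confidence sets are conservative, and we prove no limiting distribution. Unbounded designs are excluded, and some restriction of this kind is needed. With Gaussian $(Z,W)$ and the identity link, $\EE(Y\mid X)$ determines only $\Theta+B\,\Cov(Z,X)\Cov(X)^{-1}$.

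\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bing, X., Ning, Y. and Xu, Y. (2022). Adaptive estimation in multivariate response regression with hidden variables. \emph{Ann. Statist.} \textbf{50}, 640--672.

Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{44}, 393--421.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics} \textbf{32}, 189--218.

Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

D'Amour, A. (2019). On multi-cause approaches to causal inference with unobserved confounding. \emph{Proceedings of AISTATS}.

Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} \textbf{16}, 552--586.

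Du, J.-H., Wasserman, L. and Roeder, K. (2025). Simultaneous inference for generalized linear models with unmeasured confounders. \emph{J. Amer. Statist. Assoc.}; arXiv:2309.07261.

Ehrenpreis, L. (1960). Solution of some problems of division, IV. \emph{Amer. J. Math.} \textbf{82}, 522--588.

Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} \textbf{50}, 303--323.

Guo, Z., \'Cevid, D. and B\"uhlmann, P. (2022). Doubly debiased lasso: high-dimensional inference under hidden confounding. \emph{Ann. Statist.} \textbf{50}, 1320--1347.

Hoyer, P. O., Shimizu, S., Kerminen, A. J. and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. \emph{Internat. J. Approx. Reason.} \textbf{49}, 362--378.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} \textbf{78}, 2021--2042.

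Kong, D., Yang, S. and Wang, L. (2022). Identifiability of causal effects with multiple causes and a binary outcome. \emph{Biometrika} \textbf{109}, 265--272.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} \textbf{20}, 69--76.

Lee, I. and Ning, Y. (2025). G-HIVE: parameter estimation and approximate inference for multivariate response generalized linear models with hidden variables. arXiv:2509.00196.

Leek, J. T. and Storey, J. D. (2007). Capturing heterogeneity in gene expression studies by surrogate variable analysis. \emph{PLoS Genetics} \textbf{3}, e161.

Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. \emph{J. Amer. Statist. Assoc.} \textbf{118}, 1953--1967.

Ouyang, J., Cui, C., Chen, Y., Tan, K. M. and Xu, G. (2026). Inference on generalized latent variable models with high-dimensional responses and covariates. arXiv:2604.27305.

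Ouyang, J., Cui, C., Tan, K. M. and Xu, G. (2024). Statistical inference for covariate-adjusted and interpretable generalized factor model with application to testing fairness. arXiv:2404.16745.

Ouyang, J., Tan, K. M. and Xu, G. (2023). High-dimensional inference for generalized linear models with hidden confounding. \emph{J. Mach. Learn. Res.} \textbf{24}.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Amer. Statist. Assoc.} \textbf{108}, 177--186.

Tang, D., Kong, D. and Wang, L. (2023). The synthetic instrument: from sparse association to sparse causation. arXiv:2304.01098.

Wang, Y. and Blei, D. M. (2019). The blessings of multiple causes. \emph{J. Amer. Statist. Assoc.} \textbf{114}, 1574--1596.

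Wang, Y. and Shah, R. (2025). Latent confounding in high-dimensional nonlinear models. arXiv:2508.06274.
\par}

\appendix
\section{Remark on Assumption \ref{a_cone}}\label{app_cone}
Assumption \ref{a_mass} and independence give $\PP(|X-x|\le r)\ge cr^{2R}$ for $x$ in the support of $X$ and $r\le1$. Integrating over a ball of radius $1/\br t$ around a maximizer of $t^Tv$, we obtain
\begin{equation}\label{thick}
\br t^{-C}e^{h_V(t)}\le L_V(t)\le e^{h_V(t)},\qquad V\in\{Z,W,X\}.
\end{equation}

\begin{proposition}
Let Assumptions \ref{a_bound} and \ref{a_mass} hold, and let $\mathcal K$ be the convex hull of the support of $W$. After enlarging $R$, the following hold.
\begin{enumerate}
\item[(i)] If $\mathcal K$ is a polytope with no edge direction in $\col(A)$, then Assumption \ref{a_cone} holds.
\item[(ii)] Suppose that $\mathcal K$ is strongly convex, in the sense that for some $\kappa$ and every unit vector $e$ there is a point $w(e)$ with
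\begin{equation}\label{gap}
|w-w(e)|^2\le\kappa\{h_W(e)-e^Tw\}\qquad\text{for all }w\in\mathcal K .
\end{equation}
Then (\ref{cone}) holds for all $|t|\ge1$. Ellipsoids are an example.
\end{enumerate}
\end{proposition}

\begin{proof}
By (\ref{thick}), $\PP_t\{h_W(t)-t^TW>y\}\le\br t^Ce^{-y}$. Hence $\EE_t\{h_W(t)-t^TW\}\le C\log\br t$. If (\ref{gap}) holds at $e=t/|t|$, then $\tr\Cov_t(W)\le C\kappa|t|^{-1}\log\br t$. This proves (ii).

In (i), $\ker A^T$ is not contained in the orthogonal complement of any edge. It therefore contains a unit vector $u$ that is orthogonal to no edge. This vector lies in the interior of the normal cone of a vertex $w_0$. For $e$ near $u$, $|w-w_0|$ is bounded by a fixed multiple of $e^T(w_0-w)$ on $\mathcal K$. This gives (\ref{gap}) for those $e$.
\end{proof}

\section{Collection of Proofs}
Throughout, $\eps$ is a positive upper bound for $d(\omega,\omega')$. All quantities in Theorem \ref{thm_stab} are bounded, so we may assume that $\eps$ is smaller than any given constant. For $T\ge2$, a factor $T^C$ absorbs multiplicative constants. We write $\EE'_t$ and $\Cov'_t$ for tilting by $e^{t^TX'}$ in the second model. A function is called holomorphic on a closed ball if it is holomorphic on a neighborhood of it.

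\subsection{Supplementary Lemmas}

\begin{lemma}\label{lem_tilt}
Let $\phi$ be a response or a monomial in $X$ of degree at most two. For $z\in\CC^p$ with $|z|\le\eps^{-c}$,
\[
|\EE(e^{z^TX}\phi)-\EE(e^{z^TX'}\phi')|\le\br z^C\eps\,L_X(\re z).
\]
For real $|t|\le\eps^{-c}$, we have $|L_{X'}(t)/L_X(t)-1|\le\br t^C\eps\le1/2$. The tilted means of $X$ and $Y$, and the tilted covariance of $X$, differ between the two models by at most $\br t^C\eps$.
\end{lemma}

\begin{proof}
For smooth compactly supported $\chi$, Fourier inversion and the Cauchy--Schwarz inequality give
\[
|\EE\{\chi(X)(1,Y^T)\}-\EE\{\chi(X')(1,Y'^T)\}|\le C\eps\,\|\chi\|_{H^{p+1}},
\]
where $H^{p+1}$ is the Sobolev space. Suppose that a support point of $X'$ has distance at least $2r$ from the support of $X$, with $r\le1$. A bump function at that point gives $cr^{2R}\le Cr^{-p-1}\eps$. Hence, with $t=\re z$ and $c$ small, $t^Tx\le h_X(t)+1$ on both supports.

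Now take $\chi(x)=e^{z^Tx-h_X(t)}\psi_1(t^Tx-h_X(t))\psi_2(x)$, multiplied by the monomial if there is one. Here $\psi_1$ is smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and $\psi_2$ is a fixed cutoff equal to $1$ on $|x|\le2R$. Then $\|\chi\|_{H^{p+1}}\le\br z^C$, and (\ref{thick}) gives the first claim. The others follow by taking ratios.
\end{proof}

We use the following fact twice. If $J$ is holomorphic on the complex ball $|w|\le r$, then
\begin{equation}\label{cross}
\sup_{|w|\le r/10}|J(w)|\le2\sup\{|J(\zeta v)|:\ \zeta\in\CC,\ |\zeta|\le r,\ v\text{ a real unit vector}\}.
\end{equation}
To see this, call the last supremum $\kappa$. By Cauchy's estimate, the homogeneous part $J_k$ of degree $k$ is at most $\kappa r^{-k}$ on the real unit sphere. The polarization formula gives $|J_k(x+iy)|\le\kappa r^{-k}(k^k/k!)(|x|+|y|)^k$. This is at most $\kappa2^{-k}$ when $|x+iy|\le r/10$.

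\begin{lemma}\label{lem_bern}
Let $f$ be holomorphic on the ball $|z|\le\ell$ in $\CC^K$ or $\CC^p$. Suppose that $|f|\le b$ on this ball and $|f|\le a$ at its real points. For every integer $N\ge1$ and $|z|\le\ell/(60N)$,
\[
|f(z)|+(\ell/N)|\nabla f(z)|\le C(a+e^{-N}b).
\]
\end{lemma}

\begin{proof}
Fix a real unit vector $v$. The Taylor polynomial of degree $N$ of $\zeta\mapsto f(\zeta v)$ has error at most $3^{-N}b$ on $|\zeta|\le\ell/3$. By the Bernstein--Walsh inequality (Ransford, 1995), a polynomial of degree $N$ that is bounded by $1$ on $[-1,1]$ is bounded by $e^{N|\zeta|}$ at complex $\zeta$. Hence $|f(\zeta v)|\le C(a+3^{-N}b)$ for $|\zeta|\le\ell/(3N)$. Apply (\ref{cross}) and then Cauchy's estimate.
\end{proof}

The next lemma allows us to divide by $L_Z$, although it has complex zeros.

\begin{lemma}\label{lem_div}
Let $r\ge2$.
\begin{enumerate}
\item[(a)] Let $\tau,v\in\RR^K$ with $|v|\le R$, and put $L(\zeta)=L_Z(\tau+\zeta v)$. Let $D\subset\{|\zeta|\le r\}$ be a closed disc with center $\zeta_0$ and radius $\ell$. If $J$ is holomorphic and $|J(\zeta)L(\zeta)|\le\kappa L(\re\zeta)$ on $D$, then
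\[
|J(\zeta_0)|\le\kappa\exp\{C(|\tau|+\log r)\,r/\ell\}.
\]
\item[(b)] If $J$ is holomorphic and $|J(w)L_Z(A^Tw)|\le\kappa L_Z(A^T\re w)$ on the ball $|w|\le r$ in $\CC^p$, then $|J(w)|\le\kappa r^C$ for $|w|\le r/20$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $U(\zeta)=\Lambda_Z(\tau)+h_Z(v\,\re\zeta)-\log|L(\zeta)|$ is nonnegative, and it is superharmonic in the right and left half-planes. By (\ref{thick}) and $|\nabla\Lambda_Z|\le R$ on $\RR^K$, we have $U(\pm2r)\le C(|\tau|+\log r)$. For $0<x\le r$, the Poisson inequality in the half-plane $\re\zeta>x$ gives
\[
U(2r)\ge\frac1\pi\int_\RR\frac{2r-x}{(2r-x)^2+y^2}\,U(x+iy)\,dy\ge\frac cr\int_{-r}^rU(x+iy)\,dy .
\]
The same holds in the left half-plane. Integrating over $x$ shows that the area mean of $U$ over $D$ is at most $C(|\tau|+\log r)r/\ell$. Since $\log|J|$ is subharmonic and is at most $\log\kappa+U$ on $D$, part (a) follows.

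For (b), apply (a) on each line $w=\zeta e$, where $e$ is a real unit vector, with $\tau=0$, $v=A^Te$, $\ell=r/2$ and $|\zeta_0|\le r/2$. Then use (\ref{cross}).
\end{proof}

Finally, call a real point $t_0$ \emph{$r$-tight} for $W$ if $\tr\Cov_t(W)\le r^{-2}$ for all real $t$ with $|t-t_0|\le r$. In that case $|\EE_te^{i\xi^T(W-\EE_tW)}-1|\le1/2$ for $|\xi|\le r$. So on the complex ball $|w-t_0|\le r$,
\begin{equation}\label{tight}
\tfrac12L_W(\re w)\le|L_W(w)|\le L_W(\re w),\qquad \Lambda_W\text{ is holomorphic},\qquad|\nabla\Lambda_W|\le2R .
\end{equation}
Put $\nu=5R$ and $t_T=T^\nu u$. For large $T$, Assumption \ref{a_cone} gives
\begin{equation}\label{five}
\tr\Cov_t(W)\le CT^{-5}\qquad\text{when }|t-t_T|\le T^2 .
\end{equation}
In particular, $t_T$ is $T^2$-tight for $W$.

\subsection{Proof of Theorem \ref{thm_stab}(b)}
In $\cM_{\rm iso}$, $\col(A)$ is the leading $K$-dimensional eigenspace of $\Cov(X)$, with eigenvalue gap at least $1/R$. The claim follows from Lemma \ref{lem_tilt} at $t=0$ and the Davis--Kahan theorem.

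In the other two cases, $t_T$ is $T^2$-tight for both $W$ and $W'$ when $T$ is large. Let $v$ be a unit vector with $A'^Tv=0$. Put
\[
a=A^Tv,\qquad f(w)=v^T\nabla(\Lambda_{W'}-\Lambda_W)(t_T+w),\qquad |w|\le T^2 .
\]
At the point $t_T+w$,
\[
\partial_vL_{X'}=L_{X'}\,v^T\nabla\Lambda_{W'},\qquad
\partial_vL_X=L_X\,v^T\nabla\Lambda_W+L_W\,a^T\nabla L_Z(A^Tw).
\]
Subtract these identities and use Lemma \ref{lem_tilt} and (\ref{tight}). This gives
\[
|f(w)L_Z(A^Tw)|\le\kappa L_Z(A^T\re w),\qquad\kappa=R|a|+T^C\eps .
\]
Thus $|f|\le\kappa$ at real points. By Lemma \ref{lem_div}(b), $|f|\le\kappa T^C$ on $|w|\le T^2/20$. Lemma \ref{lem_bern} with $N=\lceil T\rceil$ yields $|\nabla f(0)|\le C\kappa/T$.

On the other hand, comparing $\Cov_{t_T}(X)v$ in the two models gives $\nabla f(0)=A\Cov(Z)a+O(T^C\eps)$. Hence
\[
|a|/R\le C|a|/T+T^C\eps .
\]
Fix $T$ as a sufficiently large constant. Then $|A^Tv|\le C\eps$ for every unit $v\in\ker A'^T$. The two column spaces have the same dimension, so the claim follows. \qed

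\subsection{Proof of Theorem \ref{thm_stab}(a)}
We treat one response and drop its index. Let $\eps$ now bound $d(\omega,\omega')+|P_A-P_{A'}|$. After rotating $Z'$, we have $|A'-A|\le C\eps$.

Replace $X'$ by $AZ'+W'$, keeping $\eta'=\alpha'+\Gamma'Z'+\Theta'W'$ unchanged. This changes $\Phi_{\omega'}$, $B'$ and $\bar\mu'$ by $O(\eps)$. Replace $u'$ by its normalized projection onto $\ker A^T$. Both models then satisfy the assumptions with $R$ doubled. We may therefore assume that $A'=A$. Put
\[
\delta=|\Gamma'-\Gamma|+|\Theta'-\Theta| .
\]

All scales $S,T$ below lie in $[T_0,T_*]$, where $T_*=\eps^{-c_*}$. We take $c_*$ so small that Lemma \ref{lem_tilt} applies for $|z|\le2T_*^\nu$, and that every factor $T^C\eps$ in Steps 1 and 2 is at most $T^{-5}$. The large constant $T_0$ is fixed in Step 4. The constants in Steps 1--3 do not depend on it.

\paragraph{Step 1: comparing the two factorizations.}
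Let $w$ be real with $|w|\le T^2$. The points $t=t_T+w$ and $t'=T^\nu u'+w$ have the same image under $A^T$, so they tilt the hidden variables in the same way. Comparing tilted covariances of $X$ at these points gives
\[
\tr\Cov'_t(W')-\tr\Cov_t(W)=\tr\Cov'_{t'}(W')-\tr\Cov_{t'}(W)+O(T^C\eps).
\]
Apply (\ref{five}) to $W$ at $t$ and to $W'$ at $t'$. It follows that $t_T$ is $T^2$-tight for $W'$ as well. We can thus define
\[
G_T(z)=(\Lambda_{W'}-\Lambda_W)(t_T+Az),\qquad f_T(z)=\alpha'-\alpha-B'\nabla G_T(z),\qquad|z|\le T^2 .
\]
By (\ref{tight}), $|f_T|\le C$ and $\frac12\le|e^{G_T(z)-G_T(\re z)}|\le2$. Lemma \ref{lem_tilt} at $t_T+Az$, divided by $L_W(t_T+Az)$, gives
\begin{equation}\label{R1}
|e^{G_T(z)}L_{Z'}(z)-L_Z(z)|\le T^C\eps\,L_Z(\re z).
\end{equation}

For $w\in\CC^p$ with $|w|\le2T^\nu$ and $|A^Tw|\le T^2$, put
\[
J_T(w)=e^{-G_T(A^Tw)}L_{W'}(w)-L_W(w).
\]
Suppressing the arguments $w$ and $A^Tw$, we have the identity
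\[
J_TL_Z=e^{-G_T}L_{W'}(L_Z-e^{G_T}L_{Z'})+(L_{X'}-L_X).
\]
At real points, $e^{-G_T}L_Z\le2L_{Z'}$ by (\ref{R1}), and $L_{X'}\le2L_X$. Therefore
\begin{equation}\label{R2}
|J_T(w)L_Z(A^Tw)|\le T^C\eps\,L_W(\re w)L_Z(A^T\re w).
\end{equation}

We divide (\ref{R2}) by $L_Z$ in two ways. For $S\le T$, apply Lemma \ref{lem_div}(b) to $w\mapsto(J_T/L_W)(t_S+w)$ with $r=S^2$. This gives
\begin{equation}\label{R3}
|J_T(t_S+w)|\le T^C\eps\,|L_W(t_S+w)|,\qquad|w|\le S^2/20 .
\end{equation}
For $w=Az$, this says $|e^{G_S(z)-G_T(z)}-1|\le T^C\eps$. Since $G_S-G_T$ is continuous and real at $0$, it is itself $O(T^C\eps)$. By Cauchy's estimate,
\begin{equation}\label{levels}
|f_S(z)-f_T(z)|\le T^C\eps,\qquad|z|\le S\le T .
\end{equation}

Next let $t$ and $s$ be real, put $\tau=A^Tt$, and assume that
\begin{equation}\label{range}
|t|\le T^\nu+T,\qquad|\tau|+|s|\le T .
\end{equation}
Apply Lemma \ref{lem_div}(a) to $\zeta\mapsto J_T(t+\zeta\Theta'^T)$, with $\zeta_0=is$, $\ell=\br s^{1/2}$ and $r=2\br s$. On this disc, $L_W(t+\Theta'^T\re\zeta)\le e^{C\ell}L_W(t)$. We obtain
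\begin{equation}\label{R4}
|J_T(t+is\Theta'^T)|\le T^C\eps\,L_W(t)\exp\{C\br s^{1/2}(|\tau|+\log\br s)\}.
\end{equation}

\paragraph{Step 2: the law of the linear predictor.}
Assume (\ref{range}), and put $z=\tau+is\Gamma'^T$ and $w=t+is\Theta'^T$. By independence,
\[
\EE'_te^{is\eta'}=\frac{\{e^{G_T(z)}L_{Z'}(z)\}\,\{L_W(w)+J_T(w)\}}{L_{X'}(t)}\;e^{is\alpha'+G_T(A^Tw)-G_T(z)} .
\]
Since $A^Tw=z-isB'^T$, the last exponent equals $is\alpha+is\bar f_T(\tau,s)$, where
\[
\bar f_T(\tau,s)=\int_0^1f_T\big(\tau+is(\Gamma'-\theta B')^T\big)\,d\theta .
\]
The points $z$ and $A^Tw$ have the same real part, so $|e^{is\bar f_T(\tau,s)}|\le4$. Define $\tilde\eta=\alpha+\Gamma'Z+\Theta'W$ in the first model. By (\ref{R1}) and Lemma \ref{lem_tilt},
\begin{equation}\label{transfer}
\big|\EE'_te^{is\eta'}-e^{is\bar f_T(\tau,s)}\,\EE_te^{is\tilde\eta}\big|\le T^C\eps+C\,\frac{|J_T(t+is\Theta'^T)|}{L_W(t)} .
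\end{equation}

\paragraph{Step 3: the equation supplied by the response.}
All arguments of $\mu$ below lie in a fixed compact interval. Multiply $\mu$ by a compactly supported cutoff of Gevrey order $5/4$ that equals $1$ on this interval. The product has the same Gevrey order, so its Fourier transform is $O(e^{-c|s|^{4/5}})$. On the interval, therefore,
\begin{equation}\label{fourier}
\mu(y)=\int_\RR e^{isy}\hat\mu(s)\,ds,\qquad|\hat\mu(s)|\le Ce^{-|s|^{3/4}} .
\end{equation}
The difference quotients of $\mu$ on this interval lie in $[c,C]$.

Fix a scale $S$ and let $T(s)=\max(S,s^2)$. We consider two kinds of real tilt:
\[
\text{(I)}\ \ t=t_S+A\tau\text{ with }|\tau|\le S^{1/10};\qquad
\text{(II)}\ \ |t|\le\lambda_0\le S/2\text{ for a constant }\lambda_0\ge1 .
\]
Integrate (\ref{transfer}) against $\hat\mu(s)$ over $s^2\le T_*$, using the scale $T(s)$. The remaining frequencies contribute $O(\eps)$, by (\ref{fourier}) and the trivial bound on characteristic functions.

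The term involving $J_T$ is handled as follows. In case (I), use (\ref{R3}) for $|s|\le S$. For $|s|>S$, use (\ref{R4}), whose exponent is then $O(|s|^{3/5})$ and is dominated by (\ref{fourier}). In case (II), use (\ref{R4}) for all $s$.

By Lemma \ref{lem_tilt}, $|\EE'_t\mu(\eta')-\EE_t\mu(\eta)|\le S^C\eps$. Also $|e^a-e^b|\le\max(|e^a|,|e^b|)|a-b|$, and $f_S(\tau)$ is real. We conclude that
\begin{equation}\label{key}
\big|\EE_t\{\mu(\tilde\eta+f_S(\tau))-\mu(\eta)\}\big|\le C_\star S^C\eps+C\int_{s^2\le T_*}e^{-|s|^{3/4}}|s|\,\big|\bar f_{T(s)}(\tau,s)-f_S(\tau)\big|\,ds .
\end{equation}
Here $C_\star=1$ in case (I), and $C_\star$ depends on $\lambda_0$ in case (II).

\paragraph{Step 4: recursion over scales.}
Let $F(T)=\sup_{|z|\le T}|f_T(z)|$, where $z$ is complex. We prove that
\begin{equation}\label{goal}
F(T)\le C\delta+T^C\eps,\qquad T_0\le T\le T_* .
\end{equation}
For an exponent $C_1$ chosen below, put $D=\sup_{T_0\le T\le T_*}T^{-C_1}F(T)$. This is finite.

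Suppose first that $S=T^{50}\le T_*$. Let $N=\lceil T\rceil$ and $\ell=T^3$, and define
\[
a_j=\sup\{|f_S(\tau)|:\ \tau\in\RR^K,\ |\tau|\le j\ell\},\qquad1\le j\le N+1 .
\]
All these points satisfy $|\tau|\le T^5=S^{1/10}$. Fix $j\le N$ and $|\tau|\le j\ell$, and apply (\ref{key}) in case (I). Since $|\tilde\eta-\eta|\le C\delta$, its left side is at least $c|f_S(\tau)|-C\delta$.

For $|s|\le T$ we have $T(s)=S$. Lemma \ref{lem_bern} on the ball of radius $\ell$ around $\tau$ gives
\[
|\bar f_S(\tau,s)-f_S(\tau)|\le C|s|\,T^{-2}\{a_{j+1}+e^{-N}F(S)\}.
\]
For $|s|>T$, the difference in (\ref{key}) is at most $F(T(s))+F(S)\le2T(s)^{C_1}D$. If $T_0$ is large in terms of $C_1$, these frequencies contribute at most $e^{-\sqrt T}D$. Likewise $e^{-N}F(S)\le e^{-\sqrt T}D$. Hence
\[
a_j\le\tfrac13a_{j+1}+C\big(\delta+S^C\eps+e^{-\sqrt T}D\big).
\]
Iterate $N$ times and use $a_{N+1}\le F(S)$. This bounds $a_1$ by $C(\delta+S^C\eps+e^{-\sqrt T}D)$. Lemma \ref{lem_bern} at the origin extends the bound to $f_S$ on the complex ball $|z|\le T$. Then (\ref{levels}), with the roles of $S$ and $T$ exchanged, gives
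\begin{equation}\label{rec}
F(T)\le C\delta+T^{C_2}\eps+Ce^{-\sqrt T}D .
\end{equation}
The constants $C$ and $C_2$ here do not depend on $C_1$ or $T_0$.

If instead $T^{50}>T_*$, then $T^{50/c_*}\eps>1$. Since $F(T)\le C$, (\ref{rec}) holds in this case too, after enlarging $C_2$.

Now take $C_1=C_2$, and then choose $T_0$ large. Inequality (\ref{rec}) gives $D\le C\delta+\eps+D/2$. Substituting the resulting bound on $D$ into (\ref{rec}) proves (\ref{goal}).

\paragraph{Step 5: the coefficients.}
Since $A^Tt_T=0$ and $\EE Z=\EE Z'=0$, Lemma \ref{lem_tilt} gives $|\nabla G_T(0)|\le T^C\eps$. By the Schwarz lemma and (\ref{goal}),
\begin{equation}\label{flat}
|f_T(z)-(\alpha'-\alpha)|\le C\delta|z|/T+T^C\eps,\qquad|z|\le T .
\end{equation}
Put $\Delta=\alpha'-\alpha+(\Gamma'-\Gamma)Z+(\Theta'-\Theta)W$. Write $\mu(\eta+\Delta)-\mu(\eta)=q\Delta$, where the random variable $q$ lies in $[c,C]$. Inserting (\ref{flat}) into case (II) of (\ref{key}) yields
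\begin{equation}\label{E}
\mathcal E:=\sup_{|t|\le\lambda_0}|\EE_t(q\Delta)|\le C\lambda_0\delta/S+C_\star S^C\eps .
\end{equation}

We need a lower bound for $\mathcal E$. Let $V\in\{Z,W\}$, let $a$ be a row vector and let $b\in\RR$. We claim that there is a constant $\lambda_1$ with the following property. If $\PP_t$ tilts $V$ by $\pm\lambda_1a^T/|a|$, with the sign of $b$, then
\begin{equation}\label{sign}
\big|\EE_t[q\{a(V-\EE V)+b\}]\big|\ge c(|a|+|b|).
\end{equation}
For $a=0$ this holds under any tilt. Otherwise we may assume $b\ge0$. The variable $Q=a(V-\EE V)/|a|$ is bounded and centered, with variance at least $1/R$. So $\PP(Q\ge2c_1)\ge c_1$ for a constant $c_1>0$. Under the tilt, $\PP_t(Q<c_1)\le e^{-\lambda_1c_1}/c_1$. This gives (\ref{sign}) for large $\lambda_1$.

First apply (\ref{sign}) with $V=Z$, $a=\Gamma'-\Gamma$ and $t=\lambda_2u\pm\lambda_1Aa^T/|a|$. Take $b=\alpha'-\alpha+(\Theta'-\Theta)w_0$, where $w_0=\EE_{\lambda_2u}W$. For large $\lambda_2$, Assumption \ref{a_cone} gives $\EE_t|W-w_0|\le C\lambda_2^{-1/(2R)}$. With $\lambda_0=\lambda_1+\lambda_2$, we obtain
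\[
|\Gamma'-\Gamma|\le C\mathcal E+C\lambda_2^{-1/(2R)}|\Theta'-\Theta| .
\]
Next apply (\ref{sign}) with $V=W$, $a=\Theta'-\Theta$, $b=\alpha'-\alpha+a\EE W$ and $t=\pm\lambda_1a^T/|a|$. This gives
\[
|\Theta'-\Theta|+|\alpha'-\alpha|\le C\mathcal E+C|\Gamma'-\Gamma| .
\]
For a large constant $\lambda_2$, these two inequalities imply $\delta+|\alpha'-\alpha|\le C\mathcal E$. Finally, take $S$ in (\ref{E}) to be a sufficiently large constant. Then
\[
\delta+|\alpha'-\alpha|\le C\eps .
\]
In particular, $|B'-B|\le C\eps$.

\paragraph{Step 6: the averaged response.}
Let $s^2\le T_*$, $T=\max(T_0,s^2)$ and $z=isB'^T$. By (\ref{R1}), $|G_T(0)|\le T^C\eps$. By (\ref{flat}) and Step 5,
\[
G_T(0)-G_T(z)=is\int_0^1\{f_T(\theta z)-(\alpha'-\alpha)\}\,d\theta=O(T^C\eps).
\]
Using (\ref{R1}) again, we find $|\EE e^{isB'Z'}-\EE e^{isBZ}|\le C\br s^C\eps$. Integrating against (\ref{fourier}) gives $|\bar\mu'(x)-\bar\mu(x)|\le C\eps$ for $|x|\le2R$. This completes the proof. \qed

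\subsection{Proof of Theorem \ref{thm_rootn}}
Give the coefficients and $u$ their usual topology, and the two laws the weak topology. Assumptions \ref{a_bound} and \ref{a_cone} are preserved under limits, as are the restrictions defining the subclasses; note that $P_B\Theta=0$ is equivalent to $B^T\Theta=0$. Assumption \ref{a_mass} is preserved by the portmanteau theorem, since every support point of a limit law is a limit of support points. All four classes are therefore compact. The map $\omega\mapsto\Phi_\omega$ is continuous, so a measurable minimizer $\hat\omega$ exists.

By independence of the observations, $\EE\|\hat\Phi-\Phi_\omega\|^2\le v_0/n$. Markov's inequality gives the coverage statement, for any class $\cM_0$. By the triangle inequality, $d(\hat\omega,\omega)\le2\|\hat\Phi-\Phi_\omega\|$, and the $d$-diameter of $\mathcal C_n$ is at most $2\sqrt{v_0/(n\gamma)}$. Now apply Theorem \ref{thm_stab}. \qed

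\subsection{Proof of Theorem \ref{thm_general}}
Coverage was proved above. For (a), partition the unit sphere into at most $C$ sets of diameter at most $1/(2R)$. By Theorem \ref{thm_stab}, $\rho\le Cd$ among models whose directions $u$ lie in the same set. Both claims follow.

For (b), we first prove identification. Let $\omega,\omega'\in\cM_\perp$ with $d(\omega,\omega')=0$. Then the law of $X$ and the function $\EE(Y\mid X)$ agree in the two models. Let $\eta\in\RR^M$ be the vector of linear predictors, and let
\[
\mathcal S=\{(x,\ \alpha+\Theta x+Bz):\ x\in\RR^p,\ z\in\RR^K\}.
\]
Define $\mathcal S'$ likewise.

Suppose that $\Cov_{t_k}(X)\to0$ along a sequence of tilts. By independence, the tilted covariances of $W,Z,W'$ and $Z'$ all tend to zero. The tilted means of $Y$ agree and the links are strictly increasing, so $\EE_{t_k}\eta-\EE'_{t_k}\eta'\to0$. Hence every limit point $(w,z)$ of $\EE_{t_k}(W,Z)$ satisfies
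\begin{equation}\label{inS}
\big(w+Az,\ \alpha+\Theta(w+Az)+Bz\big)\in\mathcal S' .
\end{equation}

For almost every $v\in\RR^K$, the function $v^Tz$ has a unique maximizer $z(v)$ on the support of $Z$. These maximizers have the same closed convex hull as the support, so they affinely span $\RR^K$. The corresponding points $w(v)$, $v\in\RR^p$, affinely span $\RR^p$.

Fix a subsequence along which $\EE_{k^{2R}u}W$ converges to some $w_0$. By Assumption \ref{a_cone}, the tilts $t_k=k^{2R}u+kAv$ have $\Cov_{t_k}(X)\to0$ and produce the limit $(w_0,z(v))$. For almost every $v\in\RR^p$, the tilts $t_k=kv$ have $\Cov_{t_k}(X)\to0$ and produce $(w(v),z(A^Tv))$. Together these points affinely span $\RR^{p+K}$. So (\ref{inS}) gives $\mathcal S\subset\mathcal S'$, and by symmetry $\mathcal S=\mathcal S'$. It follows that $P_B=P_{B'}$ and $(I-P_B)(\Theta-\Theta')=0$. Since $P_B\Theta=P_{B'}\Theta'=0$, we get $\Theta=\Theta'$.

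We next show that $|\Theta'-\Theta|\le C_\omega d(\omega,\omega')$ for all $\omega'\in\cM_\perp$. Otherwise there are $\omega_j\in\cM_\perp$ with $|\Theta^{(j)}-\Theta|>j\,d(\omega_j,\omega)$, where $\Theta^{(j)}$ is the coefficient matrix of $\omega_j$. By compactness, we may assume that $\omega_j$ converges to some $\omega''\in\cM_\perp$. Then $d(\omega'',\omega)=0$, so $\Theta''=\Theta$. The directions of $\omega_j$ converge to $u''$. For large $j$, Theorem \ref{thm_stab} therefore gives
\[
|\Theta^{(j)}-\Theta|\le Cd(\omega_j,\omega'')=Cd(\omega_j,\omega),
\]
which is a contradiction. The two statistical bounds now follow as in the proof of Theorem \ref{thm_rootn}. \qed

\end{document}
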